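\documentclass[paper=a4,fontsize=11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\wh}{\widehat}
\newcommand{\F}{\mathcal F}
\newcommand{\Lap}{\mathcal L}
\newcommand{\mm}{m_{\min}}
\newcommand{\dm}{d_{\min}}

\title{The optimal uniform constant in the resolution limit for counting point sources on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the separation needed to count $n$ point sources on the real line from Fourier data on $[-\Omega,\Omega]$, when the noise is bounded by $\sigma$ and the weakest source has magnitude $\mm$. Liu and Ammari proved that $\frac{2e\pi}{\Omega}(\sigma/\mm)^{1/(2n-2)}$ suffices for clustered sources. They also proved that two sources need exactly one Rayleigh length $\pi/\Omega$ when the signal-to-noise ratio $\mathrm{SNR}=\mm/\sigma$ equals $2$, the lowest value at which counting can be guaranteed.

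We first show that the separation
\[
\frac{4\pi}{\Omega}\Big(\frac{2\sigma}{\mm}\Big)^{\frac1{2n-2}}
\]
suffices for all $n\ge2$ and all $\mathrm{SNR}\ge2$, with no cluster assumption. We then show that, in this generality, $4\pi$ cannot be replaced by a smaller constant independent of $n$ and of the SNR. At $\mathrm{SNR}=2$ the $n$-point resolution limit lies between $\frac{4\pi}{\Omega}(1-\frac2n)$ and $\frac{4\pi}{\Omega}$, so it tends to exactly four Rayleigh lengths. For equally spaced sources at the same SNR, the exact limit is only $\frac{2\pi}{\Omega}(1-\frac1n)$.
\end{abstract}

\section{Introduction}

\subsection{The Rayleigh length and the critical signal-to-noise ratio}
Classical resolution criteria are formulated for two sources and ignore noise. The two-point formula of Liu and Ammari \cite{LA} gives Rayleigh's criterion an exact meaning for noisy data. Below $\mathrm{SNR}=2$, noise can conceal a source however isolated it is. At $\mathrm{SNR}=2$, two sources can always be counted if and only if they are at least one Rayleigh length apart. The Rayleigh length is therefore the distance beyond which a second source costs no noise tolerance at all.

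We ask for the corresponding distance when there are many sources. The answer also determines how far the constant in the $n$-source estimate of \cite{LA} can be lowered, if that estimate is to cover all configurations on the line and all noise levels.

\subsection{Earlier mathematical results}
Let $\mu=\sum_{j=1}^na_j\delta_{y_j}$, with distinct $y_j\in\mathbb R$ and nonzero $a_j\in\mathbb C$. A measurement of $\mu$ is a function
\begin{equation}\label{model}
\mathbf Y(\omega)=\F[\mu](\omega)+\mathbf W(\omega),\qquad |\mathbf W(\omega)|<\sigma,\qquad \omega\in[-\Omega,\Omega],
\end{equation}
where $\F[\mu](\omega)=\int e^{iy\omega}\,d\mu(y)$. Put $\mm=\min_j|a_j|$ and $\dm=\min_{j\ne l}|y_j-y_l|$.

The stability theory of this model begins with Donoho \cite{Do}. Minimax rates for nearly colliding sources off the grid are found in \cite{BGY}. Liu and Zhang \cite{LZ} introduced the computational resolution limit for number detection and identified its exponent $1/(2n-2)$. Under the cluster assumption
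\begin{equation}\label{cluster}
|y_j|<\frac{(n-1)\pi}{2\Omega},\qquad j=1,\dots,n,
\end{equation}
Liu and Ammari \cite[Theorem 3.3]{LA} obtained the sufficient condition
\begin{equation}\label{LAbound}
\dm\ge\frac{2e\pi}{\Omega}\Big(\frac{\sigma}{\mm}\Big)^{\frac1{2n-2}}.
\end{equation}
Examples in \cite{LHA} give a lower bound of the same form with the constant $2/e$, and \cite{HLL} states one with the constant $2$. For $n=2$ and $\sigma/\mm\le1/2$, the limit equals $\frac4\Omega\arcsin\sqrt{\sigma/\mm}$ \cite[Theorem 4.3]{LA}. The effects of relative phase and amplitude ratio on two sources are studied in \cite{LHA,HLW}. Improved upper bounds in several dimensions appear in \cite{HLL}.

For well-separated sources one can use the Vandermonde estimate of Moitra \cite{Mo}, or its continuous counterpart \eqref{MV} below. Together with a rank argument, it gives the sufficient condition
\begin{equation}\label{sieve}
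\dm\ge\frac{2\pi}{\Omega\,(1-2\sigma/\mm)}.
\end{equation}
This is independent of $n$, but it diverges as the SNR decreases to $2$. At that value, an argument that loses any constant factor in the noise level gives no conclusion.

\subsection{Main contributions}
Our first result, Theorem \ref{thm:upper}, says that every measure $\wh\mu$ with fewer than $n$ atoms satisfies
\begin{equation}\label{main}
\max_{|\omega|\le\Omega}\big|\F[\mu](\omega)-\F[\wh\mu](\omega)\big|\ \ge\ \mm\,\min\Big\{1,\frac{\Omega\dm}{4\pi}\Big\}^{2n-2}.
\end{equation}
Both measures may have complex amplitudes and atoms anywhere on the line. For $\mathrm{SNR}\ge2$, this removes assumption \eqref{cluster} and replaces $2e\pi$ in \eqref{LAbound} by $4\pi\cdot2^{1/(2n-2)}$, which is smaller for all $n\ge3$. When $\dm\ge4\pi/\Omega$, equality holds in \eqref{main} if $\wh\mu$ is obtained by deleting the weakest source.

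Our second result is that $4\pi$ is optimal. At $\mathrm{SNR}=2$, the resolution limit $\mathcal R(n)$ for sources anywhere on the line satisfies
\[
\frac{4\pi}{\Omega}\Big(1-\frac1{\lceil n/2\rceil}\Big)\le\mathcal R(n)\le\frac{4\pi}{\Omega},\qquad n\ge3
\]
(Corollary \ref{cor:limit}). The lower bound uses identical positive sources. Thus two sources need one Rayleigh length, three need at least two, and many need four.

Our third result, Theorem \ref{thm:equi}, is the exact threshold $\frac{2\pi}{\Omega}(1-\frac1n)$ for $n$ equally spaced sources at $\mathrm{SNR}=2$. Equal spacing is therefore not the worst case. The examples that need almost twice as much separation come from an equally spaced array by slightly \emph{widening} one gap.

The factor four has a simple origin. A linear functional that extracts one amplitude without amplifying the noise is given, after centring at that source, by a probability measure. Its Fourier transform must vanish at the other true locations and at the recovered ones. The zeros of such a transform are symmetric about the origin, so it also vanishes at their mirror images. This makes four sequences of zeros, each costing bandwidth $\pi/\dm$. For an equally spaced array the mirror images add nothing new.

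The optimality of $4\pi$ refers to a constant valid for all $n$ and all $\mathrm{SNR}\ge2$, without \eqref{cluster}. Our examples have SNR equal or close to $2$. We do not claim that $4\pi$ is optimal at high SNR, or under \eqref{cluster}, which on the line forces $\dm<\pi/\Omega$.

\subsection{Organization of the paper}
Section 2 treats band-limited positive definite functions with prescribed zeros. Section 3 proves \eqref{main}. Section 4 contains the examples and the limits at $\mathrm{SNR}=2$. Elementary estimates for one window function are collected in the Appendix.

\section{Positive definite functions with prescribed zeros}

\subsection{Statement of the results}
The first theorem produces two sequences of zeros. Only one of them has to be $1$-separated.

\begin{thm}\label{thm:kernel}
Let $p\ge0$ and $0=y_0<y_1<\dots<y_p$, with $y_j-y_{j-1}\ge1$. Let $\wh y_j=y_j+\epsilon_j$ for $1\le j\le p$, where the $\epsilon_j$ are real and $\|\epsilon\|_2\le1/30$. There is an even probability density $\Lambda$ on $[-2\pi,2\pi]$ such that $\Lambda(t)\le(2\pi-|t|)/4$ and
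\[
\F[\Lambda](\pm y_j)=\F[\Lambda](\pm\wh y_j)=0,\qquad 1\le j\le p.
\]
\end{thm}

The second theorem gives the bandwidth that multiple zeros require.

\begin{thm}\label{thm:zeros}
Let $p,r\ge1$ be integers and let $\lambda$ be a probability measure on $[-\tau,\tau]$. If $\F[\lambda]$ has a zero of order at least $2r$ at each of $1,\dots,p$, then $\tau\ge2\pi rp/(p+1)$.
\end{thm}

Step 1 in the proof of Theorem \ref{thm:kernel} rounds the nodes to integers and expands in partial fractions. This device goes back to Ingham \cite{In} and Mordell \cite{Mor}. The additional point here is that positivity survives an $\ell^2$ perturbation after one convolution. The analogue of Theorem \ref{thm:zeros} for simple zeros is dual to a known result on zero-free intervals of trigonometric polynomials; see Kozma and Oravecz \cite{KO}.

We shall use the mean value theorem of Montgomery and Vaughan \cite{MV}. If the real numbers $x_j$ are $\delta$-separated and $I$ is an interval, then
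\begin{equation}\label{MV}
\Big(|I|-\frac{2\pi}\delta\Big)\|c\|_2^2\le\int_I\Big|\sum_jc_je^{ix_jt}\Big|^2dt\le\Big(|I|+\frac{2\pi}\delta\Big)\|c\|_2^2.
\end{equation}

\subsection{Proof of Theorem \ref{thm:kernel}}
We write $\Lap$ for the Laplace transform and $(f*g)(t)=\int_0^tf(s)g(t-s)\,ds$.

\begin{lem}\label{lem:quasi}
Let $g$ be a finite combination, with nonnegative coefficients, of the constant $1$ and functions $1-\cos ct$ with $c>0$. Then $G=g*g$ satisfies
\begin{equation}\label{quasi}
0\le\frac{G(s)}s\le4\,\frac{G(t)}t,\qquad0<s\le t.
\end{equation}
\end{lem}
\begin{proof}
Property \eqref{quasi} is preserved by nonnegative combinations and pointwise limits. By the Riemann--Lebesgue lemma, it suffices to treat $G_{a,b}=(1-\cos at)*(1-\cos bt)$. With $c^2=va^2+(1-v)b^2$ we have
\[
\Lap G_{a,b}(s)=\frac{a^2b^2}{s^2(s^2+a^2)(s^2+b^2)}=\int_0^1\frac{a^2b^2}{c^4}\,\Lap G_{c,c}(s)\,dv.
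\]
So it suffices to treat
\[
G_{c,c}(t)=tJ(ct),\qquad J(u)=1+\frac{\cos u}2-\frac{3\sin u}{2u},\qquad J(0)=0.
\]
Now $2u^2J'(u)=(3-u^2)\sin u-3u\cos u$. This expression vanishes at $0$, and its derivative $u(\sin u-u\cos u)$ is nonnegative on $[0,\pi]$. On $[\pi,3\pi/2]$ both of its terms are nonnegative. Hence $J$ increases on $[0,3\pi/2]$. For $u\ge3\pi/2$ we have $|J(u)-1|\le(1/4+1/\pi^2)^{1/2}<0.6$. It follows that $0\le J(u)\le4J(u')$ whenever $u\le u'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kernel}]
\textbf{Step 1.} Let $\ell_j=\lfloor y_j\rfloor$, so that $1\le\ell_1\le y_1<\ell_2\le y_2<\cdots$. Partial fractions give
\begin{equation}\label{pf}
\prod_{j=1}^p\frac{1+s^2/y_j^2}{1+s^2/\ell_j^2}=b_0+\sum_{j=1}^p\frac{b_j}{1+s^2/\ell_j^2},
\end{equation}
where
\[
b_0=\prod_j\frac{\ell_j^2}{y_j^2},\qquad b_j=\Big(1-\frac{\ell_j^2}{y_j^2}\Big)\prod_{l\ne j}\frac{1-\ell_j^2/y_l^2}{1-\ell_j^2/\ell_l^2}.
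\]
The interlacing shows that all $b_j\ge0$. Setting $s=0$ shows that they sum to $1$. Thus
\[
g(t)=b_0+\sum_{j=1}^pb_j(1-\cos\ell_jt)
\]
satisfies $0\le g\le2$ and has mean value $1$, and $s\Lap g(s)$ equals \eqref{pf}. Define $\wh g$ by
\begin{equation}\label{ghat}
\Lap\wh g(s)=\Lap g(s)\prod_j\frac{s^2+\wh y_j^2}{s^2+y_j^2}=\frac Cs\prod_j\frac{1+s^2/\wh y_j^2}{1+s^2/\ell_j^2},\qquad C=\prod_j\frac{\wh y_j^2}{y_j^2}.
\end{equation}
The same expansion shows that $\wh g$ is a real cosine polynomial with integer frequencies and mean value $C$. Moreover $C\ge(1-\sum_j|\epsilon_j|/j)^2>0.9$.

By periodicity,
\[
\int_0^{2\pi}g(t)e^{-st}\,dt=(1-e^{-2\pi s})\Lap g(s).
\]
This entire function vanishes at $s=\pm iy_j$. Indeed, if $y_j$ is not one of the $\ell_l$, the rational factor vanishes there. Otherwise that factor is regular there and $1-e^{-2\pi s}$ vanishes. The same holds for $\wh g$ at $\pm i\wh y_j$.

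Restrict $g$ and $\wh g$ to $[0,2\pi]$, where both are symmetric about $\pi$. Convolve the restrictions, centre the result and divide by $4\pi^2C$. We obtain the even function
\[
\Lambda(t)=\frac{\wh G(2\pi-|t|)}{4\pi^2C},\qquad|t|\le2\pi,\qquad\wh G=g*\wh g.
\]
It has integral $1$, and its Fourier transform has the required zeros. Since $G=g*g$ satisfies $G(t)\le4t$, and $8/(4\pi^2C)<1/4$, it remains to prove that
\begin{equation}\label{sandwich}
0\le\wh G\le2G\quad\text{on }[0,2\pi].
\end{equation}

\textbf{Step 2.} Expand
\[
\prod_j\frac{s^2+\wh y_j^2}{s^2+y_j^2}=1+\sum_j\frac{r_jy_j}{s^2+y_j^2},\qquad
r_j=2\epsilon_j\Big(1+\frac{\epsilon_j}{2y_j}\Big)\prod_{l\ne j}\Big(1+\frac{\epsilon_l}{y_l-y_j}\Big)\Big(1+\frac{\epsilon_l}{y_l+y_j}\Big).
\]
Up to sign, the denominators in $r_j$ are the distances from $y_j$ to the other points of the $1$-separated set $\{\pm y_1,\dots,\pm y_p\}$. Their inverse squares sum to at most $\pi^2/3$. The Cauchy--Schwarz inequality gives
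\[
|r_j|\le2|\epsilon_j|\exp\big(\pi\sqrt{2/3}\,\|\epsilon\|_2\big)\le2.2|\epsilon_j|,\qquad\text{so}\qquad\|r\|_2<\frac1{4\pi}.
\]
By \eqref{ghat}, $\wh G=G+\varphi*G$ with $\varphi(t)=\sum_jr_j\sin y_jt$. From \eqref{MV} on $[-2\pi,2\pi]$ and Lemma \ref{lem:quasi}, we get
\[
\int_0^{2\pi}\varphi^2\le\frac{3\pi}2\|r\|_2^2,\qquad\int_0^tG^2\le\frac{16t}3G(t)^2\le\frac{32\pi}3G(t)^2\quad(0\le t\le2\pi).
\]
Therefore $|\varphi*G|\le4\pi\|r\|_2G\le G$ on $[0,2\pi]$. This is \eqref{sandwich}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:zeros}}
\begin{proof}
Put $q=p+1$, $w=2\pi/q$ and $\Pi(t)=\prod_{|l|<r}(t-2\pi l)$. The polynomial $\Pi$ is odd and has degree $2r-1$. The function $M(t)=\Pi(t)\cot(t/2)$ is analytic on $(-2\pi r,2\pi r)$. On that interval, the partial fraction expansion of the cotangent gives
\[
M^{(2r)}(t)=2\,(2r)!\sum_{|l|\ge r}\frac{\Pi(2\pi l)}{(t-2\pi l)^{2r+1}}<0,
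\]
since every term is negative. Consider the central difference of order $2r$,
\[
\Delta f(t)=\sum_{|l|\le r}(-1)^{r+l}\binom{2r}{r+l}f(t+lw).
\]
By the mean value theorem for differences, $\Delta M(t)<0$ for $|t|<2\pi r-rw=rpw$.

Next we use the identity
\[
\sin^2(qt/2)\cot(t/2)=\sum_{j=1}^p\sin jt+\tfrac12\sin qt.
\]
The functions $\sin^2(qt/2)$ and $\sin qt$ have period $w$, and $\Delta\Pi=0$. Hence
\[
T(t):=\sin^2(qt/2)\,\Delta M(t)=\Delta\Big[\Pi(t)\sum_{j=1}^p\sin jt\Big].
\]
The right side is a combination of the functions $t^ke^{\pm ijt}$ with $0\le k<2r$ and $1\le j\le p$. So $\int T\,d\lambda=0$.

Suppose that $\tau<rpw$. Then $T\le0$ on $[-\tau,\tau]$, with equality only at multiples of $w$. Thus $\lambda$ is carried by $\{lw:|l|<rp\}$, and $\F[\lambda]$ is a trigonometric polynomial of period $q$ and degree less than $rp$. It has $2rp$ zeros in one period, counted with multiplicity, so it vanishes identically. This contradicts $\F[\lambda](0)=1$.
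\end{proof}

\section{Stability of number detection in dimension one}

\subsection{The upper bound}
As in \cite{LZ,LA}, a discrete measure $\wh\mu$ on $\mathbb R$ is called \emph{$\sigma$-admissible} for $\mathbf Y$ if $|\F[\wh\mu]-\mathbf Y|<\sigma$ on $[-\Omega,\Omega]$. Write $\|f\|_\Omega=\max_{|\omega|\le\Omega}|f(\omega)|$. Then $\wh\mu$ is $\sigma$-admissible for some measurement of $\mu$ if and only if
\begin{equation}\label{confuse}
\|\F[\mu-\wh\mu]\|_\Omega<2\sigma.
\end{equation}
One direction is the triangle inequality. For the other, take $\mathbf Y=\frac12\F[\mu+\wh\mu]$.

\begin{defi}\label{def:R}
Fix $n\ge2$ and the ratio $\sigma/\mm\le1/2$. Let $\mathcal R(n)$ be the infimum of the numbers $D>0$ with the following property: if $\mu$ has $n$ atoms in $\mathbb R$ and $\dm\ge D$, then no measurement of $\mu$ has a $\sigma$-admissible measure with fewer than $n$ atoms. Requiring both measures to be positive defines $\mathcal R^+(n)$.
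\end{defi}

This is the computational resolution limit of \cite[Definition 3.2]{LA} with \eqref{cluster} removed. Clearly $\mathcal R^+(n)\le\mathcal R(n)$.

\begin{thm}\label{thm:upper}
Let $\mu$ be a complex measure on $\mathbb R$ consisting of $n\ge2$ atoms, and let $\wh\mu$ consist of fewer than $n$ atoms. Then \eqref{main} holds. In particular, for $\sigma/\mm\le1/2$,
\[
\mathcal R(n)\le\frac{4\pi}{\Omega}\Big(\frac{2\sigma}{\mm}\Big)^{\frac1{2n-2}}.
\]
\end{thm}

The second assertion follows from the first and \eqref{confuse}. Since $\mu$ itself is admissible, every sparsest admissible measure has exactly $n$ atoms once $\dm$ reaches this bound.

The difficult case is $\dm$ near or above $4\pi/\Omega$. There we show that a competing measure must omit one source and nearly reproduce all the others. Theorem \ref{thm:kernel} then isolates the omitted source.

\subsection{A lower bound from Hankel operators}
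Let $\rho$ be a probability measure on $[-\Omega/2,\Omega/2]$, and let $e_x(t)=e^{ixt}$, a unit vector in $L^2(\rho)$. We say that vectors $f_j$ have \emph{Riesz bounds} $A,B$ if
\[
A\|c\|_2^2\le\Big\|\sum_jc_jf_j\Big\|^2\le B\|c\|_2^2
\]
for all $c$. Let $P$ be the orthogonal projection onto their span. For arbitrary vectors $\phi$ and $\phi_j$, one then has
\begin{gather}
A\|P\phi\|^2\le\sum_j|\langle\phi,f_j\rangle|^2,\label{frame}\\
A\sum_j\|\phi_j\|^2\le\Big\|\sum_j\phi_j\otimes f_j\Big\|^2\le B\sum_j\|\phi_j\|^2.\label{tensor}
\end{gather}
For a discrete measure $\nu$, put $H[\nu]=\int e_x\otimes e_x\,d\nu(x)$. This is the Hankel kernel $\F[\nu](s+t)$, viewed in $L^2(\rho\otimes\rho)$. Hence $\|H[\nu]\|\le\|\F[\nu]\|_\Omega$.

Let $V$ and $\wh V$ be the spans of the $e_x$ over the atoms of $\mu$ and $\wh\mu$, respectively. Denote the corresponding orthogonal projections by $P$ and $\wh P$. The next lemma refines the singular value argument of \cite{LZ} and \cite[Theorem 5.1]{LA}.

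\begin{lem}\label{lem:hankel}
Suppose that $e_{y_1},\dots,e_{y_n}$ have lower Riesz bound $A>0$. Let $c_1^2\ge\dots\ge c_n^2$ be the eigenvalues of $P\wh P$ on $V$. For every finitely supported $\wh\mu$,
\begin{equation}\label{angles}
\|H[\mu-\wh\mu]\|^2\ge A^2\mm^2\sum_{p=1}^n(1-c_p^4).
\end{equation}
If $\wh\mu$ has fewer than $n$ atoms, then $\|\F[\mu-\wh\mu]\|_\Omega\ge A\mm$.
\end{lem}
\begin{proof}
Take an orthonormal eigenbasis $u_p$ of $V$. The vectors $\wh Pu_p$ are orthogonal and have norms $c_p$. Write $H[\mu]=\sum H_{pq}u_p\otimes u_q$, where $H_{pq}=H_{qp}$. Since $H[\wh\mu]\in\wh V\otimes\wh V$, the left side of \eqref{angles} is at least
\[
\|H[\mu]\|^2-\|(\wh P\otimes\wh P)H[\mu]\|^2=\sum_{p,q}|H_{pq}|^2(1-c_p^2c_q^2)\ge\sum_p(1-c_p^4)\sum_q|H_{pq}|^2.
\]
By the Riesz bound and \eqref{frame},
\[
\sum_q|H_{pq}|^2=\Big\|\sum_ja_j\langle e_{y_j},u_p\rangle e_{y_j}\Big\|^2\ge A^2\mm^2.
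\]
This proves \eqref{angles}. Finally, $c_n=0$ when $\dim\wh V<n$.
\end{proof}

For the rest of this section we rescale so that
\[
\Omega=4\pi,\qquad\mm=1,
\]
and we write $d=\dm$ and $\nu=\mu-\wh\mu$. Unless stated otherwise, $\rho$ is the Hann window $\frac1{4\pi}(1+\cos\frac t2)\,dt$ on $[-2\pi,2\pi]$. Then $\langle e_x,e_y\rangle=h(x-y)$, where
\begin{equation}\label{hann}
h(x)=\frac{\sin2\pi x}{2\pi x(1-4x^2)}=\prod_{l\ge2}\Big(1-\frac{4x^2}{l^2}\Big).
\end{equation}
Suppose that $d\ge d_0$, with $3/4\le d_0\le1$. By Lemma \ref{lem:hann}(i), the moduli of the off-diagonal entries in each row of the Gram matrix sum to at most $2\max\{h(d_0),0.028\}+0.0182\,d_0^{-3}$. Gershgorin's theorem gives the Riesz bounds $A$ and $B=2-A$, where
\begin{equation}\label{gersh}
A=0.617\ \ (d\ge0.75),\qquad A=0.855\ \ (d\ge0.88),\qquad A=0.923\ \ (d\ge0.96).
\end{equation}

\subsection{Structure of a close fit with fewer sources}

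\begin{lem}\label{lem:structure}
Suppose that $d\ge0.98$, that $\wh\mu$ has fewer than $n$ atoms, and that $\|\F[\nu]\|_{4\pi}<1$. After a translation and a relabelling,
\[
\mu=a_0\delta_0+\sum_{j=1}^{n-1}a_j\delta_{y_j},\qquad\wh\mu=\sum_{j=1}^{n-1}\wh a_j\delta_{\wh y_j},
\]
and the quantities $\epsilon_j=\wh y_j-y_j$, $\alpha_j=a_j-\wh a_j$ and $\beta_j=\wh a_j\epsilon_j$ satisfy
\[
\|\epsilon\|_2\le0.031,\qquad\|\alpha\|_2\le0.16,\qquad\|\beta\|_2\le0.03,\qquad|a_0|\le1.01.
\]
\end{lem}
\begin{proof}
We use $A=0.923$ and $B=1.077$, so that $\sqrt A\ge0.96$ and $\sqrt B\le1.04$. The labels (i)--(iv) refer to Lemma \ref{lem:hann}.

\textbf{Step 1.} We match the atoms. Since $c_n=0$, inequality \eqref{angles} gives
\[
S:=\sum_{p<n}(1-c_p^4)<A^{-2}-1<0.174.
\]
Hence $c_p^2>0.908$ for $p<n$. In particular $\dim\wh V=n-1$, so $\wh\mu$ has exactly $n-1$ atoms. The numbers $c_1^2,\dots,c_{n-1}^2$ are also the eigenvalues of $\wh PP$ on $\wh V$. By \eqref{frame},
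\begin{equation}\label{near}
\sum_l|\langle\phi,e_{y_l}\rangle|^2\ge0.838\,\|\phi\|^2,\qquad\phi\in\wh V.
\end{equation}

Suppose that an atom $x$ of $\wh\mu$ has distance at least $0.2$ from every source, and take $\phi=e_x$. By (iv), the nearest sources on the two sides contribute at most $0.835$ to the sum in \eqref{near}. By (i), the others contribute at most $0.041^2$. This is a contradiction.

Suppose next that two distinct atoms $x,x'$ of $\wh\mu$ lie within $0.2$ of the same $y_j$. If $|u-y_j|\le0.2$, one neighbour of $y_j$ has distance at least $0.78$ from $u$, and the other at least $0.98$. For $l\ge2$, the $l$-th neighbours have distance at least $0.88l$. By (ii) and (iii),
\[
\sum_lh'(u-y_l)^2\le1.032^2+1.21^2+0.42^2+0.007<2.72.
\]
For $\phi=e_x-e_{x'}$, the left side of \eqref{near} is therefore at most $2.72|x-x'|^2$. But $\|\phi\|^2\ge4|x-x'|^2$ by (ii), which is again a contradiction.

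Thus exactly one source is unmatched. Move it to the origin and label the others so that $|\epsilon_j|\le0.2$.

\textbf{Step 2.} We estimate the errors in terms of
\[
N=\|H[\nu']\|,\qquad\nu'=\nu-a_0\delta_0.
\]
Write $\xi=\|\epsilon\|_2$, $f_j=e_{y_j}$, $\wh f_j=e_{\wh y_j}$ and $Q=I-P$. By (ii) and (iii),
\[
\sum_l|\langle\wh f_j-f_j,e_{y_l}\rangle|^2\le(0.516^2+0.74^2+0.42^2+0.007)\,\epsilon_j^2.
\]
The four terms account for $y_j$ itself, the neighbour it moves towards, the other neighbour, and all remaining sources. Also $\|\wh f_j-f_j\|^2\ge4.95\epsilon_j^2$ by (ii). Using \eqref{frame} and Pythagoras' theorem, we obtain
\begin{equation}\label{PQ}
\|P\wh f_j-f_j\|\le1.04|\epsilon_j|,\qquad\|Q\wh f_j\|\ge1.96|\epsilon_j|.
\end{equation}
The first inequality implies that, for every vector $b$,
\begin{equation}\label{riesz}
(0.96-1.04\xi)\|b\|_2\le\Big\|\sum_jb_jP\wh f_j\Big\|\le1.04(1+\xi)\|b\|_2.
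\end{equation}

The map $P\phi\mapsto Q\phi$, for $\phi\in\wh V$, has squared Hilbert--Schmidt norm
\[
\sum_{p<n}\frac{1-c_p^2}{c_p^2}=\sum_{p<n}\frac{1-c_p^4}{c_p^2(1+c_p^2)}\le\frac S{1.732}.
\]
It sends $P\wh f_j$ to $Q\wh f_j$. So \eqref{PQ} and \eqref{riesz} give $1.96\,\xi\le1.04(1+\xi)\sqrt{S/1.732}$, whence
\[
\xi\le0.404(1+\xi)\sqrt S.
\]
Since $S<0.174$, we get $\xi\le0.203$.

Now apply \eqref{angles} to $\mu-a_0\delta_0$ and $\wh\mu$. Replacing $V$ by a subspace can only decrease the eigenvalues of $\wh PP$ on $\wh V$. Hence $N^2\ge A^2S$, and
\begin{equation}\label{xi}
\xi\le0.438(1+\xi)N.
\end{equation}

The tensor $(Q\otimes P)H[\nu']=-\sum_j\wh a_jQ\wh f_j\otimes P\wh f_j$ is orthogonal to $(P\otimes Q)H[\nu']$ and has the same norm. By \eqref{tensor}, \eqref{PQ} and \eqref{riesz},
\begin{equation}\label{beta}
N\ge1.96\sqrt2\,(0.96-1.04\xi)\|\beta\|_2\ge(2.65-2.89\xi)\|\beta\|_2.
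\end{equation}
Finally,
\[
\sum_j\alpha_jf_j\otimes f_j=(P\otimes P)H[\nu']+\sum_j\wh a_j\big[(P\wh f_j-f_j)\otimes P\wh f_j+f_j\otimes(P\wh f_j-f_j)\big].
\]
The same three estimates give $0.96\|\alpha\|_2\le N+1.04^2(2+\xi)\|\beta\|_2$. With \eqref{beta} and $\xi\le0.203$, this yields
\begin{equation}\label{alpha}
\|\alpha\|_2\le2.25N.
\end{equation}

\textbf{Step 3.} We show that $N$ is small. Put
\[
z=\langle H[\nu'],e_0\otimes e_0\rangle=\sum_j\alpha_jh(y_j)^2-\sum_j\wh a_j\big(h(\wh y_j)^2-h(y_j)^2\big).
\]
By (i), $|h(y_j)|\le0.028$ and $\sum_jh(y_j)^2\le0.041^2$. By (iii), $|h(\wh y_j)-h(y_j)|\le0.74|\epsilon_j|$. Hence
\[
|z|\le0.028\cdot0.041\,\|\alpha\|_2+(0.061+0.55\xi)\|\beta\|_2\le\kappa(\xi)N,
\]
where
\[
\kappa(\xi)=0.0026+\frac{0.061+0.55\xi}{2.65-2.89\xi}<0.09.
\]
The hypothesis now gives
\[
1>\|H[\nu]\|^2\ge|a_0|^2-2\kappa(\xi)N|a_0|+N^2.
\]
The right side is at least $(1-\kappa(\xi)^2)\max\{|a_0|,N\}^2$, so $|a_0|$ and $N$ are less than $1.01$. In particular $\kappa(\xi)N<1$, and the right side increases with $|a_0|$ on $[1,\infty)$. Replacing $|a_0|$ by $1$ yields $N<2\kappa(\xi)$.

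By \eqref{xi}, $\xi\le\Phi(\xi)$, where $\Phi(\xi)=0.876(1+\xi)\kappa(\xi)$. This function increases on $[0,0.203]$, and
\[
\Phi(0.203)<0.091,\quad\Phi(0.091)<0.047,\quad\Phi(0.047)<0.035,\quad\Phi(0.035)<0.031.
\]
Thus $\xi\le0.031$ and $N<0.07$. The remaining bounds follow from \eqref{beta} and \eqref{alpha}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
In our normalization we must show that $X:=\|\F[\nu]\|_{4\pi}\ge\min\{1,d\}^{2n-2}$.

\textbf{Step 1.} With $\delta=\min\{d,1/2\}$, we first prove that
\begin{equation}\label{small}
X\ge n\,\delta^{2n-2}.
\end{equation}
We use Lagrange interpolants whose frequencies are adapted to the nodes, a technique familiar from Vandermonde estimates \cite{LL,Li}. Order the sources increasingly and set
\[
L_j(x)=\prod_{l\ne j}\frac{\sin\omega_{jl}(x-y_l)}{\sin\omega_{jl}(y_j-y_l)},\qquad\omega_{jl}=\min\Big\{\frac{2\pi}n,\frac{\pi}{2|y_j-y_l|}\Big\}.
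\]
The function $u\mapsto\sin\min\{u,\pi/2\}$ is nondecreasing and concave on $[0,\infty)$. So each denominator has modulus at least $2\delta\sin(\pi|j-l|/n)$, and their product has modulus at least $n\delta^{n-1}$. Thus $L_j$ is an exponential sum with frequencies in $[-2\pi,2\pi]$, and its coefficients have $\ell^1$ norm at most $(n\delta^{n-1})^{-1}$.

Since $\wh\mu$ has fewer than $n$ atoms, some nonzero combination $L=\sum_jv_jL_j$ vanishes at all of them. Normalize it so that $\max_j|v_j|=|v_t|=1$. Then
\[
1\le|a_tv_t|=\Big|\int L_tL\,d\nu\Big|\le n\,(n\delta^{n-1})^{-2}X,
\]
which is \eqref{small}. This settles the case $d\le1/2$.

If $n=2$ and $d>1/2$, take $\rho$ uniform on $\{\pm\pi/(2d)\}$. Then $e_{y_1}$ and $e_{y_2}$ are orthonormal, and Lemma \ref{lem:hankel} gives $X\ge1$. From now on $n\ge3$.

\textbf{Step 2.} Suppose that $1/2\le d\le0.98$. Put $d_1=\frac12(1+\frac1{2n-2})$, so that $d_1^{2n-2}\le e\,4^{1-n}$. Since $n>e$, inequality \eqref{small} covers $d\le d_1$.

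For $d_1\le d\le3/4$, take $\rho$ uniform on $[-2\pi,2\pi]$. Lemma \ref{lem:hankel} and \eqref{MV} give $X\ge1-\frac1{2d}$. The function $1-\frac1{2d}-d^{2n-2}$ is concave. It is nonnegative at both endpoints, because $\frac1{2n-1}\ge e\,4^{1-n}$ and $\frac13\ge(\frac34)^4$.

For $3/4\le d\le0.98$, use Lemma \ref{lem:hankel} with \eqref{gersh}. Since
\[
0.617>0.88^4,\qquad0.855>0.96^4,\qquad0.923>0.98^4,
\]
we get $X\ge d^4\ge d^{2n-2}$.

\textbf{Step 3.} Suppose that $d\ge0.98$, and put $\theta=\min\{1,d\}=1-\eta$. We already know that $X\ge0.923$. We may therefore assume that $\theta^{2n-2}\ge1/2$, and also that $X<1$. Then Lemma \ref{lem:structure} applies.

Divide all locations by $\theta$. The sources become $1$-separated, and the perturbation has norm at most $0.031/0.98<1/30$. Apply Theorem \ref{thm:kernel} once to the sources on the right of the origin, and once to the reflections of those on the left. Let $T_+$ and $T_-$ be independent random variables with the resulting densities. Let $\lambda$ be the law of $(T_++T_-)/\theta$. Its Fourier transform equals $1$ at the origin and vanishes at $y_j$ and $\wh y_j$ for $1\le j<n$. Hence
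\begin{equation}\label{extract}
a_0=\int\F[\nu]\,d\lambda.
\end{equation}

The measure $\lambda$ is supported in $|\omega|\le4\pi/\theta<13$. On this interval, Lemma \ref{lem:structure} gives
\[
|\F[\nu](\omega)|\le|a_0|+\|\alpha\|_1+13\|\beta\|_1\le1.01+0.55\sqrt{n-1}\le n-1.
\]
If $|T_++T_-|>4\pi\theta$, both variables lie within $4\pi\eta$ of the same endpoint of $[-2\pi,2\pi]$. The density bound in Theorem \ref{thm:kernel} and $\eta\le0.02$ imply
\[
\lambda\{|\omega|>4\pi\}\le2(2\pi^2\eta^2)^2\le\eta.
\]
So \eqref{extract} yields $1\le X+(n-1)\eta$. On the other hand,
\[
1-\theta^{2n-2}=\eta\sum_{l=0}^{2n-3}\theta^l\ge(n-1)\eta.
\]
Therefore $X\ge\theta^{2n-2}$.
\end{proof}

\section{Resolution at the critical signal-to-noise ratio}

By \eqref{confuse}, counting the sources of $\mu$ can fail at $\mathrm{SNR}=2$ exactly when some $\wh\mu$ with fewer atoms satisfies
\begin{equation}\label{fail}
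\|\F[\mu-\wh\mu]\|_\Omega<\mm.
\end{equation}
All our examples delete one source and adjust the others slightly.

\begin{lem}\label{lem:dual}
Let $x_1,\dots,x_{n-1}$ be distinct nonzero real numbers, and let $\mu=\mm(\delta_0+\sum_j\delta_{x_j})$. Suppose that no even probability measure $\lambda$ on $[-\Omega,\Omega]$ satisfies $\F[\lambda](x_j)=\F[\lambda]'(x_j)=0$ for all $j$. Then \eqref{fail} holds for a positive measure $\wh\mu$ with $n-1$ atoms.
\end{lem}
\begin{proof}
Consider the compact curve $\omega\mapsto(\cos x_j\omega,\,-\omega\sin x_j\omega)_j$ in $\mathbb R^{2n-2}$, for $|\omega|\le\Omega$. Its convex hull does not contain the origin. Otherwise, symmetrizing a representing measure would contradict the hypothesis. By separation, there are real $\alpha_j,\beta_j$ such that
\[
u(\omega)=\sum_j(\alpha_j\cos x_j\omega-\beta_j\omega\sin x_j\omega)>0,\qquad|\omega|\le\Omega.
\]
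Take $\wh\mu=\mm\sum_j(1+s\alpha_j)\delta_{x_j+s\beta_j}$. Uniformly on $[-\Omega,\Omega]$,
\[
|\F[\mu-\wh\mu](\omega)|^2=\mm^2\big(1-2s\,u(\omega)+O(s^2)\big).
\]
Any sufficiently small $s>0$ proves the lemma.
\end{proof}

\subsection{Resolution limit for equally spaced sources}

\begin{thm}\label{thm:equi}
Let $n\ge2$ and $y_j=jd$ for $0\le j<n$, where $d>0$. If
\[
d\ge\frac{2\pi}{\Omega}\Big(1-\frac1n\Big),
\]
then, for any complex amplitudes, no measure with fewer than $n$ atoms satisfies \eqref{fail}. For every smaller $d$ and equal positive amplitudes, a positive measure with $n-1$ atoms satisfies \eqref{fail}.
\end{thm}

For $n=2$ this is the value $\pi/\Omega$ found in \cite{LA}.

\begin{proof}
Let $\rho$ be uniform on the $n$ points $\frac{2\pi}{nd}(l-\frac{n-1}2)$, $0\le l<n$. Under the stated condition, they lie in $[-\Omega/2,\Omega/2]$. The $e_{y_j}$ are orthonormal in $L^2(\rho)$, so Lemma \ref{lem:hankel} applies with $A=1$.

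For smaller $d$, rescale Theorem \ref{thm:zeros} with $r=1$ and $p=n-1$. It shows that no probability measure on $[-\Omega,\Omega]$ has a transform with double zeros at $d,\dots,(n-1)d$. Now apply Lemma \ref{lem:dual}.
\end{proof}

\subsection{Resolution limit for general sources}

\begin{thm}\label{thm:lower}
Let $n\ge3$, $p=\lfloor(n-1)/2\rfloor$ and
\[
0<d<\frac{4\pi}{\Omega}\cdot\frac p{p+1}.
\]
Let $\mu$ consist of $n$ sources of equal amplitude $\mm>0$ at
\[
-pd-\eta,\ \dots,\ -2d-\eta,\ -d-\eta,\quad0,\quad d,\ 2d,\ \dots,\ (n-1-p)d.
\]
For every sufficiently small $\eta>0$, a positive measure $\wh\mu$ with $n-1$ atoms satisfies \eqref{fail}.
\end{thm}
\begin{proof}
Suppose that the conclusion fails along a sequence $\eta_l\downarrow0$. Lemma \ref{lem:dual} gives even probability measures $\lambda_l$ on $[-\Omega,\Omega]$ whose transforms have double zeros at all nonzero source locations. The transforms are even and $n-1-p\ge p$. So they have double zeros at both $jd$ and $jd+\eta_l$, for $1\le j\le p$.

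A subsequence of $(\lambda_l)$ converges weakly to a probability measure $\lambda$ on $[-\Omega,\Omega]$. The transforms then converge locally uniformly in $\mathbb C$. By Hurwitz's theorem, $\F[\lambda]$ has zeros of order at least four at $d,\dots,pd$. Theorem \ref{thm:zeros} with $r=2$ gives $\Omega d\ge4\pi p/(p+1)$, a contradiction.
\end{proof}

For example, let $\frac{4\pi}{3\Omega}\le d<\frac{2\pi}{\Omega}$ and $\mathrm{SNR}=2$. Three identical sources at $-d,0,d$ can never be mistaken for two. After the leftmost source is moved outwards by any sufficiently small positive amount, they can.

\begin{cor}\label{cor:limit}
For $\sigma/\mm=1/2$ and $n\ge3$,
\[
\frac{4\pi}{\Omega}\Big(1-\frac1{\lceil n/2\rceil}\Big)\le\mathcal R^+(n)\le\mathcal R(n)\le\frac{4\pi}{\Omega}.
\]
Moreover, $4\pi$ is the smallest constant $C$ such that
\[
\mathcal R(n)\le\frac C\Omega\Big(\frac{2\sigma}{\mm}\Big)^{\frac1{2n-2}}\qquad\text{for all }n\ge2\text{ and }0<\frac{\sigma}{\mm}\le\frac12.
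\]
The smallest constant is the same for $\mathcal R^+(n)$, and it is unchanged if the value $\sigma/\mm=1/2$ is excluded.
\end{cor}
\begin{proof}
The examples in Theorem \ref{thm:lower} have $\dm=d$, and $p+1=\lceil n/2\rceil$. Combine them with Theorem \ref{thm:upper}, and let $n\to\infty$ for the optimality of $C$. Since \eqref{fail} is strict, each example also satisfies \eqref{confuse} for some $\sigma<\mm/2$.
\end{proof}

\begin{remark}
In dimension $k\ge2$ the examples are compatible with the cluster assumption. Fix one of them on the first coordinate axis, so that its Fourier data depend only on $\omega_1$. For large $n$, the ball of radius $\frac{(n-1)\pi}{2\Omega}$ contains this example and has room to complete it to $n$ sources with separation $d$. Add the new sources to both $\mu$ and $\wh\mu$. At $\mathrm{SNR}=2$, the limits of \cite[Definition 3.2]{LA} therefore satisfy
\[
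\liminf_{n\to\infty}\mathcal D_{num}(k,n)\ge\liminf_{n\to\infty}\mathcal D^+_{num}(k,n)\ge\frac{4\pi}{\Omega},\qquad k\ge2.
\]
\end{remark}

\noindent\textbf{Comparison with results in \cite{LA}:} For $n\ge3$ and $\mathrm{SNR}\ge2$, Theorem \ref{thm:upper} shows that \eqref{LAbound} remains sufficient without \eqref{cluster}. Corollary \ref{cor:limit} shows that its uniform constant can then be lowered by at most the factor $e/2\approx1.36$. Theorem \ref{thm:upper} attains this factor as $n\to\infty$. The obstruction occurs only at low SNR, since \eqref{sieve} is already smaller than $4\pi/\Omega$ when $\mathrm{SNR}>4$. We have not determined $\mathcal R(n)$ for an individual $n\ge3$, or its limit at a fixed $\mathrm{SNR}>2$.

\appendix
\section{Some inequalities}

\begin{lem}\label{lem:hann}
The even function $h$ in \eqref{hann} has the following properties.
\begin{enumerate}
\item[(i)] It decreases from $1$ to $0$ on $[0,1]$. Also $|h(x)|\le0.028$ for $x\ge0.96$, and $|h(x)|\le0.045x^{-3}$ for $x\ge1.5$. Consequently
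\[
2\sum_{l\ge1}\sup_{x\ge0.98l}h(x)^2\le0.041^2.
\]
\item[(ii)] $|h'(x)|\le5.16|x|$ for all $x$. Moreover, $2(1-h(x))\ge4x^2$ for $|x|\le0.5$, and $2(1-h(x))\ge4.95x^2$ for $|x|\le0.2$.
\item[(iii)] $|h'(x)|\le1.21$ for $x\ge0.78$, and $|h'(x)|\le0.42$ for $x\ge0.98$. Further,
\[
2\sum_{l\ge2}\sup_{x\ge0.88l}h'(x)^2\le0.007,
\]
and $|h(x+\epsilon)-h(x)|\le0.74|\epsilon|$ for $x\ge0.98$ and $|\epsilon|\le0.2$.
\item[(iv)] If $0.2\le u\le v$ and $u+v\ge0.98$, then $h(u)^2+h(v)^2\le0.835$.
\end{enumerate}
\end{lem}
\begin{proof}
For $x>1/2$, write $h(x)=-E(x)\sin2\pi x$, where $E(x)=[8\pi x(x-\frac12)(x+\frac12)]^{-1}$.

(i) Monotonicity follows from the product formula, and $h(0.96)<0.016$. For $u\ge0$, the tangent at $u=1/6$ gives $|\sin2\pi u|\le0.343+\pi u$. Comparing discriminants shows that $0.343+\pi u\le0.527(1+\frac{11}3u+4u^2)$. Hence
\[
|h(1+u)|=\frac{|\sin2\pi u|}{6\pi(1+u)(1+2u)(1+\frac23u)}\le\frac{0.527}{6\pi}<0.028.
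\]
For $x\ge1.5$ we have $E(x)\le9/(64\pi x^3)<0.045x^{-3}$. The bound on the series follows from $\sum_{l\ge2}l^{-6}<0.0174$.

(ii) The second moment of the Hann window is $-h''(0)=4\pi^2/3-8<5.16$, which gives the first claim. The function
\[
\frac{1-h(x)}{x^2}=\int\frac{1-\cos xt}{x^2}\,d\rho(t)
\]
decreases on $(0,1]$, because $|t|\le2\pi$. Now use $h(0.5)=0.5$ and $h(0.2)<0.901$.

(iii) We have $|h'|\le E_1:=(4\pi^2E^2+E'^2)^{1/2}$. Both $E$ and $-E'$ are positive, decreasing and convex, so the same is true of $E_1$. From $-E'/E=x^{-1}+(x-\frac12)^{-1}+(x+\frac12)^{-1}$, we find
\[
E_1(0.78)<1.202,\qquad E_1(0.88)<0.667,\qquad E_1(0.98)<0.42,
\]
and $E_1(x)\le0.3x^{-3}$ for $x\ge1.76$. These give the first three claims. For the last, monotonicity bounds the difference quotient by the mean of $E_1$ on $[0.78,0.98]$. By convexity, this mean is at most $(1.202+2\cdot0.667+0.42)/4<0.74$.

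(iv) Take $(u_0,\dots,u_4)=(0.2,\,0.21,\,0.25,\,0.35,\,0.49)$. For $u_l\le u\le u_{l+1}$, part (i) bounds $h(u)^2+h(v)^2$ by $h(u_l)^2+h(0.98-u_{l+1})^2$. These four numbers are less than $0.835$, $0.831$, $0.819$ and $0.786$, respectively. For $u\ge0.49$, the sum is at most $2h(0.49)^2<0.54$.
\end{proof}

\end{document}
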